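# The Price of Low-Degree Multipliers in Physics-Guided Data-Driven Control of Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** The physics-guided design of Ashoori, Aminzadeh, Nejati, and Lavaei certifies safety through a matrix inequality whose controller and multipliers are polynomials in the state. We determine how much is lost by bounding their degree. Consider dynamics of degree $p+1$ with $n$ states, a constant input matrix, and a ball as the state set. Let $G$ be the worst-case factor, over all dictionaries, priors, and data, by which degree $2s$ worsens the certified decay rate compared with arbitrary functions. For $n\ge5$ and $s\ge p\ge1$, we prove

$$\tfrac14\Big(1+\tfrac{n-4}{s+p}\Big)^p\le G\le\Big(1+\tfrac{n+1}{s-p+1}\Big)^p .$$

If $p$ is fixed, $n\to\infty$, and $s/n\to\gamma\in(0,\infty)$, then $G\to\cosh^2\!\big(\frac p2\ln(1+1/\gamma)\big)$. Degree of order $np$ is therefore necessary and sufficient for a bounded loss. The lower bound uses a long trajectory, so we treat short ones separately. For every $\varepsilon>0$, we construct quadratic systems with $O_\varepsilon(n)$ samples and inputs for which the prior and the data together admit a safe controller with a quadratic barrier. Yet every polynomial state feedback that is safe for all consistent models has degree $\Omega_\varepsilon(n^{1/2-\varepsilon})$.

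**Index Terms—** Data-driven control, physics-guided methods, barrier certificates, polynomial multipliers, degree bounds.

## I. Introduction

A safety certificate can be computed from data only if the program that searches for it is small enough to solve. For polynomial systems, the size of that program is governed by the degrees of its unknown polynomials, which are usually chosen by trial. When the program is infeasible, the designer cannot tell whether the data or the degrees are at fault.

**State of the Art.** Barrier certificates [2] reduce safety to inequalities on a function of the state. Data-driven designs impose such inequalities on every model consistent with a noisy trajectory and eliminate the model by an S-procedure [3]. Later refinements use one multiplier per sample [4], state-dependent multipliers [5], or a bound on the distance to a reference model [6].

Ashoori *et al.* [1] combine these ingredients in a sum-of-squares (SOS) program with a quadratic barrier, a polynomial controller, and one polynomial multiplier for each sample and for the physical prior. Their complexity analysis takes the design degrees proportional to the degree of the dynamics, so that the program grows polynomially with the state dimension. Their conditions are only sufficient, which leaves a question open: how much can higher degrees gain, and how high must they be?

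**Central Contribution.** We answer this question in the worst case for systems with a constant input matrix.

(i) On an ellipsoid or a box, every certificate made of arbitrary functions can be converted into a polynomial one with the same barrier. The loss in decay rate is explicit and does not depend on the prior, the data, or the system matrices (Theorem 1).

(ii) On a ball, we give a matching lower bound using a long trajectory, and we find the exact limit of the loss when the degree is proportional to the dimension (Theorems 2 and 3). For quadratic dynamics and degree $d$, this limit is $(n+d)^2/(d(2n+d))$.

(iii) With linearly many samples and inputs, every robustly safe polynomial state feedback may need degree close to $\sqrt n$, although a non-polynomial one is safe (Theorem 4). No change of barrier or Positivstellensatz avoids this bound. Its constants are large, so it is a statement about growth rates.

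**Existing Relevant Literature.** Bliman [7] showed that strictly feasible parameter-dependent LMIs on compact sets have polynomial solutions, without bounding their degree. Degree bounds are known for SOS representations of a *given* positive polynomial; see [8], [9] and, recently, [10], [11]. In our problem the inequality itself contains unknown functions, on which no regularity is assumed.

The closest technique is the polynomial kernel method of Reznick [8] and Fang and Fawzi [9]. The latter treat matrix polynomials on the sphere and obtain an additive error. We adapt their averaging by using different kernels on different blocks of the inequality, which makes the loss multiplicative and, in the limit, exact. We also borrow three ideas: de la Vallée Poussin's product of two reproducing kernels, the use of quadrature to limit the concentration of nonnegative polynomials [12], and the extrapolation design of Hoel and Levine [13].

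In robust optimization, polynomial policies were proposed in [14], and tight square-root gaps for affine policies were proved in [15]. In robust control, limitations of linear and of static feedback appear in [16] and [17]. We know of no earlier bounds on the multiplier or controller degrees needed in programs such as that of [1].

**Organization.** Section II defines the certificates and their loss. Section III proves the upper bound, and Section IV shows that it is sharp. Section V treats short trajectories. Section VI draws the computational consequences, and Section VII concludes.

## II. Problem Description

### A. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_1$ for the $\ell_1$ norm. The closed unit ball and the unit sphere of $\mathbb R^n$ are $\mathbb B^n$ and $\mathbb S^{n-1}$. Vertical concatenation is written $[a;b]$, and $*$ denotes a block determined by symmetry. The Chebyshev polynomial of degree $p$ is $\mathsf T_p$, so $\mathsf T_p(\cosh t)=\cosh pt$.

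### B. Discrete-Time Polynomial Systems

**Definition 1 (Instance).** An instance consists of a state set $X\subset\mathbb R^n$, a system, a prior, and a trajectory. The system is

$$x^+=A\mathcal M(x)+B\mathcal Qu+\omega,\qquad\|\omega\|\le\epsilon_\omega .$$

Here $\mathcal M(x)=\mathcal C(x)x$ is a known vector of monomials, $\mathcal C$ is a given polynomial matrix of degree at most $p$, and $\mathcal Q$ is a known constant matrix. The matrix $\Omega=[A\;B]$ is unknown, and the prior states that $\|\Omega-\tilde\Omega\|\le\epsilon_\Omega$. The trajectory $x(0),\dots,x(T)$ gives the regressors

$$y_j=[\mathcal M(x(j-1));\mathcal Qu(j-1)],\qquad j=1,\dots,T .$$

A model $\Omega'$ is *consistent* if $\|\Omega'-\tilde\Omega\|\le\epsilon_\Omega$ and $\|x(j)-\Omega'y_j\|\le\epsilon_\omega$ for all $j$.

This is the setting of [1] with unit weight and constant $\mathcal Q$, as in its Lorenz and spacecraft examples. Remark 3 shows why $\mathcal Q$ has to be restricted.

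### C. Certificates and Their Degree

The prior and the samples are encoded by

$$\mathcal N_0=\begin{bmatrix}\tilde\Omega\tilde\Omega^\top-\epsilon_\Omega^2I&-\tilde\Omega\\ *&I\end{bmatrix},\qquad \mathcal N_j=\begin{bmatrix}x(j)x(j)^\top-\epsilon_\omega^2I&-x(j)y_j^\top\\ *&y_jy_j^\top\end{bmatrix}.$$

**Definition 2 (Certificate).** A certificate of *rate* $\varrho>0$ consists of a matrix $\bar P\succ0$, a matrix function $\bar K$, and functions $\kappa_0,\dots,\kappa_T:X\to[0,\infty)$ such that, for all $x\in X$,

$$\mathcal L(x):=\begin{bmatrix}\operatorname{diag}(\varrho\bar P,0)+\sum_{j=0}^T\kappa_j(x)\mathcal N_j&-F(x)\\ *&\bar P\end{bmatrix}\succeq0,\tag{1}$$

where $F(x)=[0_{n\times n};\mathcal C(x)\bar P;\mathcal Q\bar K(x)]$. The certificate has *degree* $d$ if $\bar K$ and all $\kappa_j$ are polynomials of degree at most $d$.

Up to a congruence and a rescaling of the multipliers, (1) is condition (23d) of [1] with $\varrho=\lambda/(1+\mu)$. The design of [1] therefore requires $\varrho<1$.

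To interpret the rate, put

$$K=\bar K\bar P^{-1},\qquad Z(x)=[\mathcal C(x);\mathcal QK(x)],\qquad\mathcal B(x)=x^\top\bar P^{-1}x .$$

For a consistent $\Omega'$, the quadratic form of each $\mathcal N_j$ is nonpositive at every vector $[\xi;\Omega'^\top\xi]$. A Schur complement in (1) then gives $\Omega'Z\bar PZ^\top\Omega'^\top\preceq\varrho\bar P$. Hence the controller $u=K(x)x$ achieves

$$\mathcal B\big(\Omega'[\mathcal M(x);\mathcal Qu]\big)\le\varrho\,\mathcal B(x),\qquad x\in X.\tag{2}$$

**Definition 3 (Worst-Case Loss).** The loss $G(n,p,s)$ is the infimum of the numbers $G$ with the following property. Every instance with $X=\mathbb B^n$ and $\deg\mathcal C\le p$ that has a certificate of rate $\varrho$ also has a certificate of degree $2s$ and rate $G\varrho$.

> **Problem 1.** Determine $G(n,p,s)$, and decide whether high degrees remain necessary when the trajectory is short and the form of the safety proof is unrestricted.

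## III. Degrees That Always Suffice

### A. Averaging of Certificates

Let $X$ be an ellipsoid or a box. An affine change in the argument of $\mathcal C$, $\bar K$, and $\kappa_j$ preserves degrees, so we may take $X=\mathbb B^n$ or $X=[-1,1]^n$. We lift these sets, respectively, to

$$\hat X=\{(x,x'):\|x\|^2+x'^2=1\}=\mathbb S^n,\qquad\hat X=\{(x,x'):x_i^2+x_i'^2=1\ \text{for all } i\}.$$

Let $\sigma$ be the uniform probability measure on $\hat X$. Let $V_r$ be the space of restrictions to $\hat X$ of polynomials of degree at most $r$.

**Lemma 1 (Two-Kernel Averaging).** Let $a(\hat x,\hat z)$ and $b(\hat x,\hat z)$ be polynomials of degree at most $s$ in each argument. Suppose that, for all $\hat x\in\hat X$ and $f\in V_p$,

$$\int ab\,f(\hat z)\,d\sigma(\hat z)=f(\hat x),\qquad\int b^2d\sigma(\hat z)=1,\qquad\int a^2d\sigma(\hat z)=G.\tag{3}$$

Then every certificate of rate $\varrho$ yields a certificate of degree $2s$ and rate $G\varrho$ with the same $\bar P$.

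*Proof.* By Carathéodory's theorem, there are finitely many nodes $\hat z_i=(z_i,z_i')\in\hat X$ and weights $w_i>0$ that integrate $V_{2s+p}$ exactly. Write $a_i=a(\hat x,\hat z_i)$ and $b_i=b(\hat x,\hat z_i)$, and define

$$\hat\kappa_j(\hat x)=\sum_iw_ia_i^2\,\kappa_j(z_i)\ge0,\qquad\hat K(\hat x)=\sum_iw_ia_ib_i\,\bar K(z_i).$$

Let $E_i=\operatorname{diag}(a_iI,b_iI)$, partitioned as in (1). Apply (3), with $f$ running over the entries of $\mathcal C$. Since $\mathcal Q$ is constant, we get

$$\sum_iw_iE_i\mathcal L(z_i)E_i=\begin{bmatrix}\operatorname{diag}(G\varrho\bar P,0)+\sum_j\hat\kappa_j(\hat x)\mathcal N_j&-[0;\mathcal C(x)\bar P;\mathcal Q\hat K(\hat x)]\\ *&\bar P\end{bmatrix}.\tag{4}$$

The left-hand side is positive semidefinite.

Now average (4) over the signs of the coordinates of $x'$. The averages of $\hat\kappa_j$ and $\hat K$ are even in each of these coordinates. Substituting $x'^2=1-\|x\|^2$, or $x_i'^2=1-x_i^2$, turns them into polynomials in $x$ of degree at most $2s$. They satisfy (1) on $X$ with rate $G\varrho$. ∎

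### B. The Upper Bound

A product of two reproducing kernels satisfies (3), which gives the first result.

**Theorem 1 (Sufficient Degree).** Let $s\ge p\ge1$, and let $X$ be an ellipsoid or a box. If an instance has a certificate of rate $\varrho$, then it has one of degree $2s$ and rate at most

$$\Big(1+\frac{n'}{s-p+1}\Big)^p\varrho$$

with the same $\bar P$. Here $n'=n+1$ for an ellipsoid and $n'=2n$ for a box.

*Proof.* Let $D_r=\dim V_r$, and let $\mathsf k_r$ be the reproducing kernel of $V_r$ in $L^2(\sigma)$. A group of rotations acts transitively on $\hat X$ and preserves both $\sigma$ and $V_r$. Hence $\mathsf k_r(\hat x,\hat x)$ is constant, and

$$\int\mathsf k_r(\hat x,\hat z)^2d\sigma(\hat z)=\mathsf k_r(\hat x,\hat x)=D_r .$$

Take $a=\mathsf k_s/\sqrt{D_{s-p}}$ and $b=\mathsf k_{s-p}/\sqrt{D_{s-p}}$. For $f\in V_p$, the function $\mathsf k_{s-p}(\hat x,\cdot)f$ belongs to $V_s$ and is therefore reproduced by $\mathsf k_s$. This proves (3) with $G=D_s/D_{s-p}$.

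It remains to show that $D_{r+1}/D_r\le1+n'/(r+1)$. On $\mathbb S^n$ we have $D_r=\frac{n+2r}{n+r}\binom{n+r}{n}$, so

$$\frac{D_{r+1}}{D_r}=\frac{(n+2r+2)(n+r)}{(n+2r)(r+1)}\le\frac{n+r+2}{r+1}.$$

On the torus, $D_r$ counts the integer vectors of $\ell_1$ norm at most $r$. Its generating function is $(1+t)^n/(1-t)^{n+1}$. Differentiating this function gives

$$(r+1)D_{r+1}=(2n+1)D_r+rD_{r-1}\le(2n+1+r)D_r .$$

Multiplying the ratios for $r=s-p,\dots,s-1$ completes the proof. ∎

**Remark 1 (On the SOS Form).** The proof does not use the structure of the $\mathcal N_j$, so it also covers the weighted norms of [1]. On the ball, the averaged identity (4) has the form $\Sigma_0(x)+(1-\|x\|^2)\Sigma_1(x)$, with SOS matrices $\Sigma_0$ and $\Sigma_1$ of degree at most $2s$. A semidefinite program with a matrix-valued domain multiplier thus attains the bound. The implementation in [1] uses a scalar domain multiplier and globally nonnegative $\kappa_j$. Theorem 1 is not claimed under these two extra restrictions, but all lower bounds below apply to them.

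## IV. Worst-Case Loss of Polynomial Multipliers

### A. Certificates for Exact Data

Call an instance *exact* if $\tilde\Omega=\Omega$ and the disturbance happened to vanish during the experiment. The designer still knows only the bounds $\epsilon_\Omega$ and $\epsilon_\omega$.

**Lemma 2 (Scalar Form).** In an exact instance, let $\varpi=\lambda_{\min}(\bar P)$. Condition (1) at $x$ implies

$$\epsilon_\Omega^2\kappa_0(x)+\epsilon_\omega^2\sum_{j\ge1}\kappa_j(x)\le\varrho\varpi,\tag{5}$$

$$\varpi\|Z(x)^\top\zeta\|^2\le\kappa_0(x)\|\zeta\|^2+\sum_{j\ge1}\kappa_j(x)(y_j^\top\zeta)^2\quad\text{for all }\zeta.\tag{6}$$

Conversely, (5) and (6) imply (1) if $\bar P=I$ and $\Omega Z(x)=0$.

*Proof.* Take the Schur complement of $\bar P$ in (1) and evaluate it at $[\xi;\Omega^\top\xi+\zeta]$. Then (1) is equivalent to

$$\|\bar P^{1/2}Z^\top(\Omega^\top\xi+\zeta)\|^2\le\varrho\,\xi^\top\bar P\xi-\Big(\epsilon_\Omega^2\kappa_0+\epsilon_\omega^2\sum_{j\ge1}\kappa_j\Big)\|\xi\|^2+\kappa_0\|\zeta\|^2+\sum_{j\ge1}\kappa_j(y_j^\top\zeta)^2$$

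for all $\xi$ and $\zeta$. Taking $\zeta=0$ and $\xi$ an eigenvector for $\varpi$ gives (5). Taking $\xi=0$ gives (6). If $\bar P=I$ and $\Omega Z=0$, the inequality is the sum of (6) and $\|\xi\|^2$ times (5). ∎

### B. A Hard Instance

Let $\nu_n$ be the law of one coordinate of a uniform point of $\mathbb S^{n-1}$, and let $\phi_0,\phi_1,\dots$ be its orthonormal (Gegenbauer) polynomials. We use the following classical facts [18].

- Gauss quadrature at the zeros of $\phi_r$ has positive weights and is exact up to degree $2r-1$. These zeros are symmetric about $0$ and lie in $(-1,1)$.
- For $n\ge5$, we have $t\phi_j=c_{j+1}\phi_{j+1}+c_j\phi_{j-1}$, where $c_j>0$ and
$$4c_j^2=1-\frac{(n-2)(n-4)}{(2j+n-2)(2j+n-4)}.\tag{7}$$
The zeros of $\phi_r$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $c_1,\dots,c_{r-1}$.
- Averaging a polynomial of degree $d$ over the orthogonal maps that fix a unit vector $v$ gives, on the sphere, a polynomial in $\langle v,\cdot\rangle$ of degree at most $d$.

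An unrestricted certificate can put its weight on the samples that point in the direction of the current state. Low-degree multipliers cannot concentrate in this way, and must extrapolate from samples far away. The next theorem measures the cost of that extrapolation.

**Theorem 2 (Lower Bound for Multipliers).** Let $n\ge2$, $p\ge1$, $s\ge0$, and $\varrho,\tau>0$. Let $t_*$ be the largest zero of $\phi_{s+p+1}$. There is an exact instance with $X=\mathbb B^n$, $\deg\mathcal C=p$, and $n$ inputs, whose trajectory stays in $X$, such that:

(i) it has a certificate of rate $\varrho$ with $\bar P=I$;

(ii) every certificate whose multipliers are polynomials of degree at most $2s$ has rate at least $\mathsf T_p(1/t_*)^2\varrho/(1+\tau)^2$, whatever $\bar P$ and $\bar K$ are.

*Proof.* **System and data.** Let $\mathfrak m(x)$ list all monomials of degree exactly $p$. Take

$$\mathcal M(x)=x_1\mathfrak m(x),\qquad\mathcal C(x)=\mathfrak m(x)e_1^\top,\qquad B=\mathcal Q=I,$$

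and any $A$. The forms of degree $p$ that are bounded by one on the sphere are equicontinuous there. Hence there is a finite set $W\subset\mathbb S^{n-1}$, with $v_1\ne0$ for all $v\in W$, such that every form $f$ of degree $p$ satisfies

$$\max_{\mathbb B^n}|f|\le(1+\tau)\max_W|f|.$$

By convex separation, each $x\in\mathbb B^n$ then has a representation

$$\mathfrak m(x)=\sum_{v\in W}\alpha_v\mathfrak m(v),\qquad\|\alpha\|_1\le1+\tau.\tag{8}$$

Fix $0<c\le\min_W|v_1|$ and put $x_v=(c/|v_1|)^{1/(p+1)}v\in X$. Start at the origin. For each $v\in W$, apply the input $x_v$ and then the input $-A\mathcal M(x_v)$. The state moves to $x_v$ and back to the origin, and the two regressors are

$$[0;x_v]\qquad\text{and}\qquad y_v=\pm c\,[\mathfrak m(v);-A\mathfrak m(v)].$$

Set $\epsilon_\omega=c\sqrt\varrho/(1+\tau)$.

**Prior.** Let $g(t)=\mathsf T_p(t/t_*)$. Since $g$ has the parity of $p$, for each unit vector $x$ there is a vector $\zeta_x'$, continuous in $x$, such that

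$$\zeta_x'^\top\mathfrak m(v)=g(\langle x,v\rangle)\qquad\text{for all unit } v.$$

Put $\zeta_x=[\zeta_x';0]$, and choose any $\epsilon_\Omega\ge(\epsilon_\omega/c)\max_x\|\zeta_x\|$.

**Proof of (i).** Take $\bar P=I$ and $\bar K=-A\mathcal C$, so that $\Omega Z=0$. With $\alpha$ as in (8), give $y_v$ the multiplier $\kappa_v=|\alpha_v|\,\|\alpha\|_1/c^2$, and set all other multipliers to zero. Then

$$\|Z^\top\zeta\|^2\le c^{-2}\Big(\sum_v|\alpha_v|\,|y_v^\top\zeta|\Big)^2\le\sum_v\kappa_v(y_v^\top\zeta)^2,\qquad\epsilon_\omega^2\sum_v\kappa_v\le\varrho .$$

Lemma 2 gives a certificate of rate $\varrho$.

**Proof of (ii).** Consider a certificate of rate $\varrho'$ with multipliers of degree at most $2s$. For a unit vector $x$, we have $Z(x)^\top\zeta_x=g(1)e_1$ for every $\bar K$. The regressors $[0;x_v]$ are orthogonal to $\zeta_x$. Hence (6) gives

$$\varpi g(1)^2\le\frac{c^2\epsilon_\Omega^2}{\epsilon_\omega^2}\kappa_0(x)+c^2\sum_v\kappa_v(x)\,g(\langle x,v\rangle)^2.\tag{9}$$

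The average of $\kappa_v$ over the orthogonal maps fixing $v$ is a polynomial $\bar\kappa_v(\langle x,v\rangle)$ of degree at most $2s$, with $\bar\kappa_v\ge0$ on $[-1,1]$. Gauss quadrature with $s+p+1$ nodes is exact for both $\bar\kappa_v$ and $\bar\kappa_vg^2$. Its nodes lie in $[-t_*,t_*]$, where $|g|\le1$. Therefore

$$\int\bar\kappa_vg^2\,d\nu_n\le\int\bar\kappa_v\,d\nu_n .$$

Averaging (9) over the sphere and applying (5) yields $\varpi g(1)^2\le c^2\varrho'\varpi/\epsilon_\omega^2$. This is the claimed bound. ∎

### C. The Sharp Loss

For $\gamma>0$, define

$$\theta(\gamma)=\sqrt{1-(1+2\gamma)^{-2}},\qquad\Psi_p(\gamma)=\cosh^2\!\Big(\frac p2\ln\big(1+1/\gamma\big)\Big).$$

A direct calculation gives $1/\theta(\gamma)=\cosh\big(\frac12\ln(1+1/\gamma)\big)$. Consequently,

$$\Psi_p(\gamma)=\mathsf T_p\big(1/\theta(\gamma)\big)^2\ge\tfrac14(1+1/\gamma)^p.\tag{10}$$

We can now state the main result.

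**Theorem 3 (Worst-Case Loss).** For $n\ge5$ and $s\ge p\ge1$,

$$\frac14\Big(1+\frac{n-4}{s+p}\Big)^p\le\Psi_p\Big(\frac{s+p}{n-4}\Big)\le G(n,p,s)\le\Big(1+\frac{n+1}{s-p+1}\Big)^p.\tag{11}$$

If $p$ is fixed, $n\to\infty$, and $s/n\to\gamma\in(0,\infty)$, then $G(n,p,s)\to\Psi_p(\gamma)$.

*Proof.* The upper bound in (11) is Theorem 1. By (7), for $j\le s+p$,

$$4c_j^2\le1-\Big(\frac{n-4}{2j+n-4}\Big)^2\le\theta\Big(\frac{s+p}{n-4}\Big)^2 .$$

The row sums of the tridiagonal matrix then give $t_*\le\theta\big(\frac{s+p}{n-4}\big)$. Since $\mathsf T_p$ increases on $[1,\infty)$, Theorem 2 with $\tau\to0$ and (10) prove the lower bounds. They also give $\liminf G\ge\Psi_p(\gamma)$. For the reverse inequality, we construct better kernels in three steps.

**Step 1: Reduction to one variable.** Let $\mathbf t=[1;t;\dots;t^p]$, and let $\mathbf 1$ be the all-ones vector. For a probability measure $\pi$ on $[-1,1]$ with invertible moment matrix $H=\int\mathbf t\mathbf t^\top d\pi$, put

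$$\psi_\pi(t)=\mathbf 1^\top H^{-1}\mathbf t,\qquad R(\pi)=\int\psi_\pi^2\,d\pi=\mathbf 1^\top H^{-1}\mathbf 1 .$$

Then $\int\psi_\pi g\,d\pi=g(1)$ whenever $\deg g\le p$. Moreover, $R$ depends continuously on the moments of order at most $2p$.

Let $b$ be a univariate polynomial of degree at most $s-p$ such that $\pi=b^2\nu_{n+1}$ is a probability measure. Put $a=b\psi_\pi$, and evaluate $a$ and $b$ at $\langle\hat x,\hat z\rangle$ on $\mathbb S^n$. Averaging $f\in V_p$ over the orthogonal maps fixing $\hat x$ gives $g(\langle\hat x,\cdot\rangle)$, with $\deg g\le p$ and $g(1)=f(\hat x)$. Hence (3) holds, and Lemma 1 gives

$$G(n,p,s)\le R(b^2\nu_{n+1}).\tag{12}$$

**Step 2: The target measure.** Let $\theta=\theta(\gamma)$ and $t_i=\theta\cos(i\pi/p)$ for $i=0,\dots,p$. Let $\ell_i$ be the Lagrange polynomials of these nodes. The sign of $\ell_i(1)$ is $(-1)^i=\mathsf T_p(t_i/\theta)$, so

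$$\Lambda:=\sum_i|\ell_i(1)|=\mathsf T_p(1/\theta).$$

Let $\pi_*$ put mass $|\ell_i(1)|/\Lambda$ at $t_i$; this is the design of [13]. Taking $g=\ell_i$ in Step 1 shows that $\psi_{\pi_*}(t_i)=\pm\Lambda$. Hence $R(\pi_*)=\Lambda^2=\Psi_p(\gamma)$.

**Step 3: Approximation.** Fix real numbers $\beta_0,\dots,\beta_M$ with $\sum_i\beta_i^2=1$. Take $b=\sum_i\beta_i\phi_{s-p-i}$, where the $\phi_j$ now belong to $\nu_{n+1}$. By (7), the recurrence coefficients with indices at bounded distance from $s$ tend to $\theta/2$. Applying the recurrence $r$ times gives, for each fixed $r$,

$$\int t^rb^2\,d\nu_{n+1}\longrightarrow\frac1{2\pi}\int_0^{2\pi}(\theta\cos\varphi)^r\Big|\sum_{k=0}^M\beta_ke^{\mathrm ik\varphi}\Big|^2d\varphi .$$

By the Fejér–Riesz theorem [18], the squared modulus can be any nonnegative even trigonometric polynomial of degree at most $M$ with mean one. Choose it to be the $M$th Fejér mean of the even measure on the circle whose image under $\varphi\mapsto\theta\cos\varphi$ is $\pi_*$. As $M\to\infty$, the limiting moments tend to those of $\pi_*$. By (12) and the continuity of $R$, we obtain $\limsup G\le R(\pi_*)=\Psi_p(\gamma)$. ∎

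**Remark 2 (On Quadratic Multipliers).** The two quadratic examples of [1] use quadratic multipliers and an affine $\bar K$. For $s=p=1$, the kernel $b$ in Theorem 1 is constant, so the construction produces exactly these degrees. The second and fourth moments of $\nu_n$ are $1/n$ and $3/(n(n+2))$, which gives $t_*^2=3/(n+2)$. Thus, on a ball and for all $n\ge2$,

$$(n+2)/3\le G(n,1,1)\le n+2 .$$

**Remark 3 (On State-Dependent Input Matrices).** If $\mathcal Q$ depends on $x$, no degree bound in terms of the dimension and the degree of the dynamics is possible. Consider

$$x^+=8x+\big((x-\tfrac12)^2+\tau\big)u,\qquad X=[-1,1],\quad\tau>0 .$$

The gain $K=-8/((x-\frac12)^2+\tau)$ gives $\Omega Z=0$. Lemma 2 is pointwise and still applies. With $\kappa_0=\max_X\|Z\|^2$, it gives a certificate of arbitrarily small rate once $\epsilon_\Omega$ is small enough.

Suppose that polynomial controllers of bounded degree kept $|x^+|\le1$ on $X$ as $\tau\to0$. The closed-loop polynomials would then have a subsequence converging locally uniformly on $\mathbb C$. Their values at $\frac12+\mathrm i\sqrt\tau$ tend to $4$, whereas the limit is bounded by $1$ at $\frac12$. This is a contradiction.

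## V. Controller Degree for Short Trajectories

Theorem 2 samples a net of the sphere, and it concerns the particular inequality (1). We now give a bound that holds for short trajectories and for every method of proof. It rests on two lemmas.

**Lemma 3 (Coefficients).** Let $f$ be a univariate polynomial of degree at most $d$ with $|f|\le1$ on $[-1,1]$. For $\ell\ge1$, its coefficient of order $\ell$ is at most $(ed/\ell)^\ell$ in absolute value.

*Proof.* Bernstein's inequality [19] bounds $|f|$ by $\rho^d$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\rho$. On the complex disc of radius $R$ about $0$, this gives $|f|\le(R+\sqrt{1+R^2})^d\le e^{Rd}$. For $d\ge1$, apply Cauchy's estimate with $R=\ell/d$. The case $d=0$ is trivial. ∎

**Lemma 4 (Correlation).** Let $\xi$ be uniform on $\{\pm k^{-1/2}\}^k$, let $v$ be a unit vector, and let $f$ be a polynomial of degree at most $r$, where $r\ge1$. Then

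$$\mathbb E\,|f(\xi)|\,|\langle\xi,v\rangle|\le4\sqrt{r/k}\;\mathbb E|f(\xi)| .$$

*Proof.* Hypercontractivity [20, Theorems 9.21 and 9.22] gives $\|f\|_{L^2}\le e^r\|f\|_{L^1}$ and $\|\langle\xi,v\rangle\|_{L^{2r}}\le\sqrt{2r/k}$. By interpolation,

$$\|f\|_{L^{2r/(2r-1)}}\le\|f\|_{L^1}^{1-1/r}\|f\|_{L^2}^{1/r}\le e\|f\|_{L^1}.$$

The claim follows from Hölder's inequality and $e\sqrt2<4$. ∎

In the next theorem, $X=2\mathbb B^n$, the initial set is $\mathbb B^n$, and the states with $\|x\|\ge2$ are unsafe.

**Theorem 4 (Necessary Controller Degree).** Let $N,r\ge1$ be integers, let $k=2^{21}r$, and let $0<\epsilon_\Omega\le1/8$. There is an exact instance with quadratic dynamics, $n=N(k+1)$ states, $T\le3^kN$ samples, and $T$ inputs, such that:

(i) it has a certificate of rate $1/4$ with $\bar P=I$, whose controller keeps $\mathbb B^n$ invariant for all consistent models and all disturbances;

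(ii) no controller is safe for all models allowed by the prior alone, or by the data alone;

(iii) every polynomial state feedback that avoids the unsafe set for one step, from all initial states and for all consistent models, has degree

$$d>2^{-12}\,r\,N^{1/2-1/r}.$$

*Proof.* **System and data.** Let $v_1,\dots,v_J$ be a maximal family of unit vectors in $\mathbb R^k$ at pairwise distance greater than $1$. Comparing volumes gives $J\le3^k$. By maximality, every unit vector has inner product at least $1/2$ with some $v_j$. The convex hull of the $v_j$ therefore contains $\frac12\mathbb B^k$, and each $z\in\mathbb R^k$ has a representation

$$z=\sum_j\alpha_j(z)v_j,\qquad\|\alpha(z)\|_1\le2\|z\|.$$

The state consists of $N$ blocks $(\chi_i,z_i)\in\mathbb R\times\mathbb R^k$, and there are $T=NJ$ inputs $u_{ij}$. Apart from the disturbance, the dynamics are

$$\chi_i^+=0,\qquad z_i^+=L\chi_iz_i+\beta\sum_ju_{ij}v_j,$$

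with

$$L=16\sqrt N,\qquad\beta=\epsilon_\Omega/\sqrt T,\qquad\epsilon_\omega=1/(16L).$$

Take $\mathcal Q=I$ and $\mathcal M(x)=[\chi_1z_1;\dots;\chi_Nz_N]$. The $i$th block row of $\mathcal C(x)$ has $z_i$ in the column of $\chi_i$ and is zero elsewhere.

Starting at the origin, apply the inputs $e_{ij}/\beta$ one after another, where $e_{ij}$ is the unit vector of input $(i,j)$. The state stays in $\mathbb B^n$ with all $\chi_i=0$. The regressors are thus $y_{ij}=[0;e_{ij}/\beta]$.

**Proof of (i).** Take $u_{ij}=-(L/\beta)\alpha_j(z_i)\chi_i$, and place the coefficient of $\chi_i$ in the corresponding column of $K(x)$. Then $\Omega Z=0$. Let $\zeta_i$ be the part of $\zeta$ that multiplies $\chi_iz_i$. The only possibly nonzero entries of $Z^\top\zeta$ are

$$z_i^\top\zeta_i-L\sum_j\alpha_j(z_i)\,y_{ij}^\top\zeta,\qquad i=1,\dots,N.$$

By Cauchy–Schwarz and $\|x\|\le2$, inequality (6) holds with

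$$\kappa_0=8,\qquad\kappa_{ij}=2L^2\|\alpha(z_i)\|_1|\alpha_j(z_i)|.$$

We have $\sum_{i,j}\kappa_{ij}\le8L^2\|x\|^2\le32L^2$. The left-hand side of (5) is therefore at most $8\epsilon_\Omega^2+32L^2\epsilon_\omega^2\le1/4$. Lemma 2 and (2) give $\|x^+\|\le\|x\|/2+\epsilon_\omega$, so $\mathbb B^n$ is invariant.

**Proof of (ii).** The data do not constrain $A$, so they allow an arbitrarily large successor wherever $\mathcal M(x)\ne0$. The prior allows the model $[A\;0]$, because $\|B\|\le\beta\sqrt J\le\epsilon_\Omega$. This model maps an initial state with $\chi_1=\|z_1\|=1/\sqrt2$ to a state of norm $L/2\ge8$.

**Proof of (iii).** Suppose that such a controller $u$ has degree $d\le2^{-12}rN^{1/2-1/r}$. Put $w=\beta u/L$, and write $w_i=(w_{ij})_j$. We take $\omega=0$ and proceed in four steps.

*Step 1: The input is small in $\ell_1$.* For a sign vector $\varsigma\in\{\pm1\}^T$, let $\Delta=\epsilon_\omega\beta\,e_1[0;\varsigma]^\top$. Then $\|\Delta y_{ij}\|=\epsilon_\omega$ and $\|\Delta\|=\epsilon_\omega\epsilon_\Omega\le\epsilon_\Omega$. Both models $\Omega\pm\Delta$ are consistent, and both successors have norm at most $2$. Hence $\epsilon_\omega\beta|\varsigma^\top u(x)|\le2$. Maximizing over $\varsigma$ gives

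$$\|w(x)\|_1\le32,\qquad x\in\mathbb B^n.\tag{13}$$

*Step 2: The input cancels the drift.* Let $\xi_1,\dots,\xi_N$ be independent and uniform on $\{\pm k^{-1/2}\}^k$. With $t=1/(2\sqrt N)$, consider the state $\chi_i=t$, $z_i=t\xi_i$. It has $\|x\|^2=1/2$. For the true model,

$$L\Big(Nt^2+\sum_{i,j}w_{ij}\langle\xi_i,v_j\rangle\Big)=\sum_i\langle\xi_i,z_i^+\rangle\le2\sqrt N .$$

Since $Nt^2=1/4$ and $2\sqrt N/L=1/8$, it follows that

$$\sum_{i,j}|w_{ij}|\,|\langle\xi_i,v_j\rangle|\ge1/8.\tag{14}$$

*Step 3: Each block sees only a low degree.* Fix $i$ and all coordinates other than $z_i$. Their squared norm is at most $1/2$, so (13) holds whenever $\|z_i\|\le1/\sqrt2$. Let $w_i^{(\ell)}$ be the part of $w_i$ that is homogeneous of degree $\ell$ in $z_i$.

Apply Lemma 3 to each signed sum of the entries of $w_i/32$ along the segment $z_i=\tau\xi_i/\sqrt2$, $|\tau|\le1$. The state of Step 2 corresponds to $\tau=1/\sqrt{2N}$. At that state, for $\ell\ge r$,

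$$\|w_i^{(\ell)}\|_1\le32\Big(\frac{ed}{\ell\sqrt{2N}}\Big)^\ell\le32\vartheta^\ell,\qquad\vartheta:=\frac{ed}{r\sqrt{2N}}\le2^{-11}N^{-1/r}.$$

Put $\tilde w_i=\sum_{\ell<r}w_i^{(\ell)}$. Summing the geometric series gives

$$\sum_i\|w_i-\tilde w_i\|_1\le64N\vartheta^r\le1/32 .$$

Since $|\langle\xi_i,v_j\rangle|\le1$, inequalities (13) and (14) imply

$$\sum_{i,j}|\tilde w_{ij}|\le33,\qquad\sum_{i,j}|\tilde w_{ij}|\,|\langle\xi_i,v_j\rangle|\ge3/32.\tag{15}$$

*Step 4: Contradiction.* Conditionally on the other blocks, $\tilde w_{ij}$ is a polynomial of degree less than $r$ in $\xi_i$. Take expectations in (15) and apply Lemma 4 to each term. This gives

$$3/32\le132\sqrt{r/k},$$

that is, $k/r\le1408^2$. But $k/r=2^{21}>1408^2$, which completes the proof. ∎

**Remark 4 (On the Trajectory Length).** Theorem 4 covers three regimes.

- For fixed $r$, it has $T=O_r(n)$ and requires degree $\Omega_r(n^{1/2-1/r})$.
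- For $r\ge\log_2N$, we have $\log T=O(k)$, and the required degree is $\Omega(\sqrt{n\log T})$. This includes trajectories of polynomial length.
- For $N=1$, the required degree is $\Omega(n)$. This order is optimal, because Theorem 1 gives a certificate of rate $1/2$ and degree $O(n)$.

## VI. Computational Complexity Analysis

By Theorem 1, the choice $s=p+\lceil p(n+1)/\eta\rceil$ keeps the loss on a ball below $e^\eta$, for any $\eta>0$. Conversely, if $G(n,p,s)\le C$, then (11) and the convexity bound $(4C)^{1/p}-1\le(4C-1)/p$ give

$$s+p\ge\frac{p(n-4)}{4C-1}.$$

A bounded worst-case loss thus requires degree of order $np$, and this order suffices. Table I lists the exact limits from Theorem 3.

**Table I.** Limit of the worst-case loss as $n\to\infty$, for design degree $d=2s$.

| Dynamics | $d=n/4$ | $d=n/2$ | $d=n$ | $d=2n$ |
|---|---|---|---|---|
| Quadratic ($p=1$) | 2.78 | 1.80 | 1.33 | 1.13 |
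| Cubic ($p=2$) | 20.75 | 6.76 | 2.78 | 1.56 |
| Quartic ($p=3$) | 182.75 | 31.75 | 7.26 | 2.53 |

For fixed $p$ and a fixed degree $2s\ge2p$, the loss is $\Theta(n^p)$. This is the worst-case price of the polynomial program size obtained in [1, Section IV-C].

A general polynomial of degree $d\le n$ has $\binom{n+d}{d}\ge2^d$ coefficients. For fixed $p$, a bounded loss therefore costs exponentially many coefficients per multiplier. By Theorem 4 with a fixed $r\ge3$, the count for the controller can be superpolynomial even when $T=O(n)$. These statements concern dense polynomial parametrizations only. The safe controller of Theorem 4 can be evaluated by solving one linear program per block.

## VII. Conclusion

For polynomial systems with a constant input matrix on a ball, we determined the worst-case loss caused by bounding the degrees in the physics-guided certificate of [1]. The loss has an exact limit when the degree is proportional to the dimension, and it stays bounded only when the degree is of order $np$ or more. Short trajectories do not remove the obstruction, since the controller itself may need degree close to $\sqrt n$. For trajectories of polynomial length and quadratic dynamics, our bounds leave a gap between $\sqrt{n\log T}$ and $n$. Closing this gap, and finding tractable non-polynomial multipliers, remain open.
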